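# An Exact Finite-Size Law for Sparse Noise Denoising and Other Convex Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex reconstruction from IID Gaussian measurements is studied at finite size. Replica analysis replaces this problem by two denoising problems tied together by four scalar equations. We prove that the replacement is exact after an explicit reweighting. The identity holds in every dimension, for every closed convex loss and penalty, and for independent noise that has a density on some set of coordinates. It gives the joint law of the primal and dual solutions on the event that the error is nonzero and the dual solution does not vanish on that set. For the $\ell_1$ loss and penalty, it yields the exact probability of perfect reconstruction. We then prove a central limit theorem for the squared error, with an explicit variance. This theorem assumes a separable piecewise linear-quadratic loss and penalty, an IID sub-Gaussian signal, Bernoulli–Gaussian noise, and a positive solution of the replica equations. It covers both $\ell_1$–$\ell_1$ reconstruction and the LASSO.

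## I. Introduction

The typical accuracy of convex estimators in compressive sampling and robust regression is well understood in the limit of large systems. Much less is known about their distribution, although any experiment has a finite size and produces a single instance.

Let $x\in\mathbb R^N$ be observed through
$$y=Ax+w,\tag{1}$$
where $A\in\mathbb R^{M\times N}$ is Gaussian and $w\in\mathbb R^M$ is noise. For a convex loss $\ell$ and a convex penalty $R$, the estimate is
$$\hat x\in\arg\min_{x'}\ \{\ell(y-Ax')+R(x')\}.\tag{2}$$
A quadratic loss with $R=\lambda\|\cdot\|_1$ gives the LASSO. When the noise is sparse, the natural choice is $\ell=\|\cdot\|_1$ with the same penalty [2]. We call this $\ell_1$–$\ell_1$ reconstruction.

Vehkaperä, Kabashima and Chatterjee [1] analyzed $\ell_1$–$\ell_1$ reconstruction by the replica method. They obtained the threshold for perfect reconstruction, and four equations for the mean square error (MSE) beyond it. Thresholds of this kind have since been established rigorously [3], [4]. Limiting errors have been derived by message passing [5] and by Gordon's comparison inequality [6]–[8].

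Gordon's inequality compares the *optimal value* of (2) with that of a decoupled problem. Information about the minimizer is then extracted from the growth of the objective. This gives laws of large numbers and concentration bounds [9], [10], but does not identify the law of $\hat x$. Two questions remain:

1. How is the law of $\hat x$, at finite $M$ and $N$, related to the decoupled problem?
2. How does the squared error of one instance fluctuate around its replica value?

We answer the first by an identity in distribution. For $\ell_1$–$\ell_1$ reconstruction it says that the true solution is the decoupled solution, *conditioned on having as many nonzero coefficients as zero residuals*, and weighted by one explicit scalar. We answer the second by a central limit theorem (CLT). The weight matters here, since the decoupled problem alone predicts the wrong variance in general.

The closest earlier result that we know is due to Amelunxen and Bürgisser [11]. They describe the solution of a conic program with Gaussian data by the curvature measures of the cone. The conic kinematic formula gives exact success probabilities for uniformly random subspaces [12], and a CLT for the associated intrinsic volumes is proved in [13]. Fluctuations of the risk are known for least squares estimators [14], and fluctuations of cross-validation are studied in [15]. We are not aware of an earlier identity for a general loss and penalty, or of a CLT for the squared error of the LASSO or of $\ell_1$–$\ell_1$ reconstruction when $M/N$ is fixed.

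The key technique is the Kac–Rice formula [16]. Convexity removes the absolute value from its determinant. The determinant can then be averaged exactly, in the manner of Godsil and Gutman [17].

## II. Problem Formulation and Methods

The entries of $A$ are IID $\mathcal N(0,1/N)$. The functions $\ell$ and $R$ are closed, proper and convex, and need not be separable. We write $\|\cdot\|$ for the Euclidean norm and $\bar v=v/\|v\|$. Let $\Pi_v=I-\bar v\bar v^{\mathsf T}$ and
$$\operatorname{prox}_f(v)=\arg\min_{v'}\{f(v')+\tfrac12\|v-v'\|^2\}.$$

Denote the error by $e=\hat x-x$ and the residual by $r$. The optimality conditions of (2) are
$$p\in\partial R(x+e),\qquad u\in\partial\ell(r),\qquad p=A^{\mathsf T}u,\qquad r=w-Ae.\tag{3}$$
Their solutions are the saddle points of a convex–concave function, so they form a convex set.

### A. Decoupled System

Let $z\in\mathbb R^N$ and $t\in\mathbb R^M$ be independent standard Gaussian vectors. For $\theta=(a,b,\mu,\chi)\in(0,\infty)^4$, define
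$$\begin{aligned}
\tilde e&=\operatorname{prox}_{R/\mu}(x+bz/\mu)-x,&\qquad \tilde p&=bz-\mu\tilde e,\\
\tilde r&=\operatorname{prox}_{\chi\ell}(w+at),&\tilde u&=(w+at-\tilde r)/\chi .
\end{aligned}\tag{4}$$
The *decoupled system* chooses $\theta$ so that
$$\|\tilde e\|^2=Na^2,\quad \|\tilde u\|^2=Nb^2,\quad \langle z,\tilde e\rangle=N\chi b,\quad \langle t,\tilde u\rangle=N\mu a.\tag{5}$$
These are the stationarity conditions of Gordon's auxiliary problem. For $\ell_1$–$\ell_1$ reconstruction, their expectations are the equations of [1, Proposition 2], with $a^2=\mathsf{mse}$, $b^2=\hat\chi$ and $\mu=\hat m$.

### B. The Weight

At a solution of (5), let $B_1$ be the Jacobian of $\operatorname{prox}_{R/\mu}$ in (4), and let $I-B_2$ be the Jacobian of $\operatorname{prox}_{\chi\ell}$. Both $B_1$ and $B_2$ are symmetric with spectrum in $[0,1]$. Their traces are the degrees of freedom of the two sides. Omitting tildes, put
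$$B=\operatorname{diag}(B_1,B_2),\qquad A_0=\frac{\bar uz^{\mathsf T}-t\bar e^{\mathsf T}}{\sqrt N},\qquad \omega=\langle z,\bar e\rangle+\langle t,\bar u\rangle=\sqrt N\Big(\frac{\mu a}b+\frac{\chi b}a\Big).\tag{6}$$
Define the Laurent polynomial
$$G(\zeta)=\det\left(I-B+\begin{pmatrix}\zeta\Pi_e&-A_0^{\mathsf T}/\chi\\ A_0/\mu&\zeta^{-1}\Pi_u\end{pmatrix}B\right).\tag{7}$$
Its coefficients turn out to be nonnegative. Let $\pi_0\in[0,1]$ be the constant coefficient of $G(\zeta)/G(1)$.

## III. Results and Discussion

Fix $x$, and let $w$ be independent of $(A,z,t)$. Let $J\subseteq\{1,\dots,M\}$ be a nonempty set such that $w_J$ has a density given the other entries of $w$. For sparse noise, $J$ is the support. Define two events:

- $\mathcal A$: the conditions (3) have a solution with $e\ne0$ and $u_J\neq0$.
- $\tilde{\mathcal A}$: the equations (5) have a solution with $\tilde u_J\ne0$.

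**Proposition 1 (exact law).** *Almost surely on $\mathcal A$, the solution of (3) is unique. Almost surely on $\tilde{\mathcal A}$, the solution of (5) is unique, $B$ exists and $G(1)>0$. For all $M,N\geq1$ and every Borel function $\Phi\ge0$,*
$$\mathsf E\big[\Phi(w,e,p,u,r);\ \mathcal A\big]=\sqrt{2\pi}\ \mathsf E\big[\omega\,\pi_0\,\Phi(w,\tilde e,\tilde p,\tilde u,\tilde r);\ \tilde{\mathcal A}\big].\tag{8}$$

No smoothness or strong convexity is needed. Rows with an invertible covariance are also covered, since the covariance can be absorbed into $R$. To evaluate the weight, set
$$d=\operatorname{tr}B_1-\operatorname{tr}B_2,\qquad V=\operatorname{tr}B(I-B).$$

**Proposition 2.** *In the setting of Proposition 1, the following hold.*

*(i) If $\ell$ and $R$ are polyhedral, then $\pi_0=\mathbb 1\{d=0\}$.*

*(ii) If $V\ge1$, then, with an absolute constant $C$,*
$$\big|\pi_0-(2\pi V)^{-1/2}\exp(-d^2/2V)\big|\le C/V.$$

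*(iii) Let $\mathcal E$ be any Borel set of values of $(w,e,p,u,r)$. Let $P$ be the probability that $\tilde{\mathcal A}$ holds and the decoupled solution lies in $\mathcal E$. Then*
$$\mathsf P(\mathcal E\cap\mathcal A)\le 8P\sqrt{M+N+\ln(1/P)},$$
*where the right side is zero if $P=0$.*

Part (iii) transfers any sufficiently rare event from the decoupled system to (2). The event may concern supports, extreme entries or dual variables, and need not affect the optimal value.

**Corollary 1.** *For $\ell_1$–$\ell_1$ reconstruction with $\lambda>0$, and $x,w,J$ as above, the minimizer is almost surely unique. The event $\mathcal A$ coincides almost surely with $\{\hat x\neq x\}$. In particular,*
$$\mathsf P(\hat x\ne x)=\sqrt{2\pi}\ \mathsf E\Big[\omega\,\mathbb 1\big\{\|x+\tilde e\|_0=\#\{j:\tilde r_j=0\}\big\};\ \tilde{\mathcal A}\Big].\tag{9}$$

Thus (8) answers both questions of [1] at every finite size. It gives the probability of perfect reconstruction, and the whole law of the error when reconstruction fails.

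We turn to fluctuations, under the following assumptions.

- $\ell(r)=\sum_j\ell_0(r_j)$ and $R(x)=\sum_iR_0(x_i)$. The functions $\ell_0,R_0:\mathbb R\to\mathbb R$ are convex and consist of finitely many linear or quadratic pieces.
- The entries of $x$ are IID and sub-Gaussian.
- The entries of $w$ are IID with law $(1-\rho_w)\delta_0+\rho_w\mathcal N(0,\sigma_w^2)$, where $\rho_w\in(0,1]$ and $\sigma_w>0$.
- $A,x,w$ are independent, and $M=\lfloor\alpha N\rfloor$ for a fixed $\alpha>0$.

Let $e,z,u,t$ now stand for single coordinates of (4). The replica equations are $T(\theta)=0$, where
$$T(\theta)=\big(\mathsf Ee^2-a^2,\ \ \alpha\mathsf Eu^2-b^2,\ \ \mathsf Eze-\chi b,\ \ \alpha\mathsf Etu-\mu a\big).\tag{10}$$
Call $\varphi(x,\hat x)$ *admissible* if it is a polynomial on each cell of a finite partition of $\mathbb R^2$ into products of intervals, single points being allowed. Examples are the squared error $(\hat x-x)^2$ and the false detection indicator $\mathbb 1\{x=0,\hat x\ne0\}$. Put $s(\theta)=\mathsf E\varphi(x,x+e)$.

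**Proposition 3 (fluctuations).** *Under these assumptions, suppose that $T(\theta_*)=0$ for some $\theta_*=(a,b,\mu,\chi)\in(0,\infty)^4$. Then the Jacobian $\dot T$ of $T$ at $\theta_*$ is invertible, and (2) has a unique minimizer with probability tending to one. For admissible $\varphi$,*
$$\frac1{\sqrt N}\sum_{i=1}^N\big(\varphi(x_i,\hat x_i)-s(\theta_*)\big)\ \Longrightarrow\ \mathcal N(0,v).\tag{11}$$
*With $\eta=\dot T^{-\mathsf T}\nabla s(\theta_*)$ and all moments taken at $\theta_*$,*
$$v=\operatorname{Var}(\varphi-\eta_1e^2-\eta_3ze)+\alpha\operatorname{Var}(\eta_2u^2+\eta_4tu)-(a\eta_3-b\eta_4)^2.\tag{12}$$
*For the squared error, $s(\theta_*)=a^2$ and $v>0$. If $\ell_0$ or $R_0$ has a strictly convex piece, the laws of the true and decoupled solutions are also mutually contiguous.*

For $\ell_1$–$\ell_1$ reconstruction, the hypothesis on $\theta_*$ says that [1, Proposition 2] has a solution with positive MSE. The existence of such solutions is studied in [18]. Proposition 3 makes no claim in the perfect reconstruction phase or at the threshold.

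The first two terms of (12) are the variance in the decoupled system. The last term is the effect of the weight.

As a check, take least squares with $\alpha>1$ and $\rho_w=\sigma_w=1$. Here $\|e\|^2/N$ is a ratio of independent chi-square variables with $N$ and $M-N+1$ degrees of freedom. Its limiting variance is therefore $2\alpha/(\alpha-1)^3$, which is also the value of (12). Without the last term, (12) would be too large by the factor $(3\alpha-1)/(\alpha-1)$.

## IV. Kac–Rice Analysis

This section proves Propositions 1 and 2 and Corollary 1. Tildes are omitted, and we condition on $w_{J^c}$.

### A. Two Lemmas

**Lemma 1.** *Let $F(\xi,Y)=F_0(\xi)+F_1(\xi)Y\in\mathbb R^n$, where $\xi$ ranges over an open subset of $\mathbb R^n$. Suppose that $F_0,F_1$ are locally Lipschitz and that $F_1$ has rank $n$. For Borel $\Psi\ge0$,*
$$\int\sum_{\xi:F(\xi,Y)=0}\Psi(\xi,Y)\,dY=\iint\delta(F)\,|\det\partial_\xi F|\,\Psi\,dY\,d\xi .$$
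*Here $\delta(F)\,dY$ is Lebesgue measure on the affine space $\{F(\xi,\cdot)=0\}$, divided by $\det(F_1F_1^{\mathsf T})^{1/2}$. For almost every $Y$, all zeros avoid any prescribed null set and have a nonsingular Jacobian. In particular, they are isolated.*

*Proof.* Cover the domain by countably many open sets, on each of which a fixed $n\times n$ submatrix of $F_1$ is invertible. On such a set, solve $F=0$ for the corresponding $n$ entries of $Y$. With the other entries fixed, this defines a locally Lipschitz map of $\xi$. Its Jacobian is $|\det\partial_\xi F|$ divided by the absolute determinant of the submatrix. Apply the area formula to this map and integrate over the other entries. The area formula also shows that null sets and critical sets have null images. ∎

Next let $D=\operatorname{diag}(D_1,D_2)$ be symmetric with spectrum in $[0,1]$. For nonzero $e,u$ and any matrix $A_0$, define
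$$\mathcal D(\mu,\chi)=\det\left(I-D+\begin{pmatrix}\mu\Pi_e&-A_0^{\mathsf T}\\A_0&\chi\Pi_u\end{pmatrix}D\right)=\sum_{k,l}d_{kl}\,\mu^k\chi^l.\tag{13}$$

**Lemma 2.** *All $d_{kl}$ are nonnegative. Let $A=A_0+\Pi_uA'\Pi_e$, where $A'$ has IID $\mathcal N(0,1/N)$ entries. Then*
$$\det\left(I-D+\begin{pmatrix}0&-A^{\mathsf T}\\A&0\end{pmatrix}D\right)\tag{14}$$
*is nonnegative and has expectation $\sum_kk!\,N^{-k}d_{kk}$.*

*Proof.* By continuity we may assume that $D$ is invertible. Choose orthonormal bases in which $\Pi_e$ and $\Pi_u$ are coordinate projections. Both determinants have the form $\det D\,\det(H+X)$, where
$$H=D^{-1}-I+\begin{pmatrix}0&-A_0^{\mathsf T}\\A_0&0\end{pmatrix}.$$
A real matrix with positive semidefinite symmetric part has nonnegative principal minors. This applies to $H$, and it also shows that (14) is nonnegative.

Expand $\det(H+X)$ into products of minors of $X$ and complementary minors of $H$. In (13), $X$ is diagonal, so only principal minors contribute. The minor of $X$ on a set $S$ of coordinates in the range of $\Pi_e$ and a set $Z$ in the range of $\Pi_u$ equals $\mu^{|S|}\chi^{|Z|}$. Hence $d_{kl}\geq0$.

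In (14), a minor of $X$ is either zero or, up to sign, a product $\det A'_{Z'S}\det A'_{ZS'}$. Unless $(S,Z)=(S',Z')$, changing the sign of a suitable row or column shows that this product has mean zero. The remaining minors are principal. They equal $(\det A'_{ZS})^2$ with $|S|=|Z|=k$, and have mean $k!N^{-k}$. Comparing the two expansions proves the lemma. ∎

### B. Proof of Proposition 1

Parametrize the graphs of the two subdifferentials by $\xi=(e+p,\ u+r)\in\mathbb R^{N+M}$. The vectors $e,p,u,r$ are Lipschitz functions of $\xi$ that do not depend on $w$. Almost everywhere,
$$(de,du)=D\,d\xi,\qquad (dp,dr)=(I-D)\,d\xi,$$
with $D$ as in Lemma 2. We work on the open set where $e\ne0$ and $u_J\neq0$.

The solutions of (3) are the zeros of
$$F=(p-A^{\mathsf T}u,\ \ r-w+Ae).\tag{15}$$
The Jacobian determinant of $F$ is (14).

For the decoupled system, define the following functions of $(\xi,z,t)$:
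$$a=\frac{\|e\|}{\sqrt N},\quad b=\frac{\|u\|}{\sqrt N},\quad \omega_z=\langle z,\bar e\rangle,\quad\omega_t=\langle t,\bar u\rangle,\quad \mu=\frac{b\,\omega_t}{a\sqrt N},\quad\chi=\frac{a\,\omega_z}{b\sqrt N}.$$
With $A_0$ from (6), we have $A_0^{\mathsf T}u=bz-\mu e$ and $A_0e=\chi u-at$. The solutions of (4)–(5) are therefore the zeros of (15), with $A$ replaced by $A_0$, at which $\omega_z,\omega_t>0$. Differentiation gives
$$d(A_0^{\mathsf T}u)=A_0^{\mathsf T}du-\mu\Pi_e\,de,\qquad d(A_0e)=A_0\,de+\chi\Pi_u\,du .$$
So the Jacobian determinant of this system is $\mathcal D(\mu,\chi)$.

Put $L=I-D+\operatorname{diag}(\mu I,\chi I)D$. By the chain rule, $B=\operatorname{diag}(\mu I,\chi I)DL^{-1}$. Hence
$$\mathcal D(\mu\zeta,\chi/\zeta)=G(\zeta)\det L,\qquad \pi_0\,\mathcal D(\mu,\chi)=\sum_kd_{kk}(\mu\chi)^k.\tag{16}$$

The first system is affine in $Y=(A,w_J)$, and the second is affine in $Y=(z,t,w_J)$. Both have full rank in $Y$ because $e\neq0$ and $u_J\neq0$; this can be read from (17) below. Lemma 1 therefore applies to both. It shows that almost surely their zeros are isolated, and that $B$ exists and $G(1)>0$ at the decoupled solutions.

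*Uniqueness.* The solution set of (3) is convex, so an isolated solution is the only one.

Now take two solutions of (5), the second marked by primes. By monotonicity of subdifferentials and (4)–(5),
$$\begin{aligned}0&\le\langle e-e',p-p'\rangle+\langle u-u',r-r'\rangle\\&=-(\mu+\mu')\big(\|e\|\|e'\|-\langle e,e'\rangle\big)-(\chi+\chi')\big(\|u\|\|u'\|-\langle u,u'\rangle\big).\end{aligned}$$
Thus $\bar e=\bar e'$ and $\bar u=\bar u'$. The two solutions share the matrix $A_0$, and both solve (3) with that matrix. Every point of the segment between them does so too, and has the same directions $\bar e,\bar u$. The whole segment therefore solves (5). Since the zeros are isolated, the two solutions coincide.

*Comparison of densities.* For fixed $\xi$, write
$$\sqrt N A=c\,\bar u\bar e^{\mathsf T}+g_1\bar e^{\mathsf T}+\bar ug_2^{\mathsf T}+\sqrt N\,\Pi_uA\Pi_e,\qquad g_1\perp\bar u,\quad g_2\perp\bar e.$$
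The four terms are independent, and $c,g_1,g_2$ are standard Gaussian in their respective spaces. The matrix $A_0$ has the same form without the last term, with
$$c=\omega_z-\omega_t,\qquad g_1=-\Pi_ut,\qquad g_2=\Pi_ez.$$
In both systems, $F=0$ reads
$$p=b(c\bar e+g_2),\qquad w-r=a(c\bar u+g_1).\tag{17}$$
These equations determine $c,g_1,g_2$ as the same functions of $(\xi,w)$ in the two systems. They leave one constraint,
$$\Theta:=\langle e,p\rangle+\langle u,r-w\rangle=0 .$$

Let $\phi$ denote a standard Gaussian density of the appropriate dimension. Integrating out the delta functions produces the common factor
$$\Lambda=\sqrt N\,a^{1-M}b^{1-N}\phi(g_1)\phi(g_2)\,\delta(\Theta).$$
By Lemmas 1 and 2, the left side of (8) is the integral, over $\xi$ and the law of $w_J$, of
$$\Phi\,\Lambda\,\phi(c)\sum_kk!\,N^{-k}d_{kk}.\tag{18}$$

In the decoupled system, one integration remains, along the half-line where $\omega_z-\omega_t=c$ and $\omega_z,\omega_t>0$. By (16), the right side of (8) is the corresponding integral of
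$$\Phi\,\Lambda\int\sqrt{2\pi}\,(\omega_z+\omega_t)\,\phi(\omega_z)\phi(\omega_t)\sum_kd_{kk}(\mu\chi)^k\,d\omega_z.\tag{19}$$
Substitute $h=\omega_z\omega_t=N\mu\chi$, which ranges over $(0,\infty)$. We have
$$dh=(\omega_z+\omega_t)\,d\omega_z,\qquad \sqrt{2\pi}\,\phi(\omega_z)\phi(\omega_t)=\phi(c)\exp(-h).$$
Since $\int_0^\infty h^k\exp(-h)\,dh=k!$, expressions (18) and (19) are equal. This proves Proposition 1. ∎

For later use, we record the unweighted density. For *fixed* $\theta$, the density of $\xi$ generated by (4) is
$$f_\theta(\xi\mid w)=a^{-M}b^{-N}\,\phi\Big(\frac{p+\mu e}b\Big)\,\phi\Big(\frac{r+\chi u-w}a\Big)\det L.\tag{20}$$
The computation above, with $d\omega_z=\sqrt N(b/a)\,d\chi$, shows that the solution of (5) has joint law
$$Nb^2\,\delta(\Theta)\,G(1)\,f_\theta(\xi\mid w)\,d\xi\,d\chi\,\mathsf P(dw).\tag{21}$$
In (21), $\theta$ is the function of $(\xi,\chi)$ given by
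$$a^2=\|e\|^2/N,\qquad b^2=\|u\|^2/N,\qquad \mu a^2=\chi b^2-\langle e,p\rangle/N.\tag{22}$$

### C. Proof of Proposition 2

(i) For polyhedral functions, $B_1$ and $B_2$ are orthogonal projections. The determinant (7) reduces to that of its inner block matrix, compressed to their ranges. Divide the first block row by $\zeta$ and multiply the second block column by $\zeta$. This gives $G(\zeta)=\zeta^dG(1)$.

(ii) By (16) and Lemma 2, $G(\zeta)/G(1)$ is the generating function of an integer random variable. We first show that its zeros lie on the negative real axis.

Let $v=(v_1,v_2)$ be a complex null vector of the matrix in (13) at $(\mu\zeta,\chi/\zeta)$, and put $q_i=D_iv_i$. Pair the two block equations with $q_1$ and $q_2$. Add the first to the complex conjugate of the second. The terms containing $A_0$ cancel, leaving
$$v^*D(I-D)v+\zeta\big(\mu\|\Pi_eq_1\|^2+\chi|\zeta|^{-2}\|\Pi_uq_2\|^2\big)=0.$$
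If $\zeta\notin(-\infty,0]$, this forces $\Pi_eq_1=0$ and $\Pi_uq_2=0$. Then $v$ is also a null vector at $\zeta=1$, which contradicts $G(1)>0$.

The random variable is therefore a shifted sum of independent Bernoulli variables. For such a sum with variance $\sigma^2$, every point probability is within $C/\sigma^2$ of the Gaussian density with the same mean and variance [19]. It remains to show that the mean is $d+O(1)$ and the variance is $V+O(1)$.

Let $\mathbb J$ be the matrix in (13), and put
$$W=\operatorname{diag}(\sqrt\mu\,\Pi_e,\sqrt\chi\,\Pi_u),\qquad K=WD\mathbb J^{-1}W,\qquad \Sigma=\operatorname{diag}(I,-I).$$
Then $G(\exp\beta)/G(1)=\det\big(I+(\exp(\beta\Sigma)-I)K\big)$. Expanding the logarithm in $\beta$ shows that the mean is $\operatorname{tr}\Sigma K$ and the variance is $\operatorname{tr}K-\operatorname{tr}(\Sigma K)^2$.

If $\mathbb Jv=Wq$, pairing with $Dv$ gives $\|WDv\|^2\le\langle q,WDv\rangle$. Hence $\|K\|\le1$. Moreover, $\mathbb J-L$ has rank at most six, and $W$ differs from $\operatorname{diag}(\sqrt\mu I,\sqrt\chi I)$ by rank two. Thus $K-B$ has rank at most ten and norm at most two. Replacing $K$ by $B$ changes both traces by $O(1)$, as required.

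(iii) We have $\pi_0\le1$ and $\omega^2\le2Y$, where $Y=\|z\|^2+\|t\|^2$. Since $\mathsf E\exp(Y/4)=2^{(M+N)/2}$, Jensen's inequality bounds the conditional mean of $Y$ on an event of probability $P$ by
$$2(M+N)\ln2+4\ln(1/P).$$
Inserting this in (8) proves the claim. ∎

### D. Proof of Corollary 1

We first show that, for almost every $A$, the minimizer is unique for all $y$. Suppose that there is a segment of minimizers. On its interior, the support $S$, the zero-residual set $Z$, the coefficient signs $\epsilon$ and the residual signs $\epsilon'$ are constant.

The direction of the segment lies in $\ker A_{ZS}$, so almost surely $|Z|<|S|$. Optimality puts the vector $\lambda\epsilon-A_{Z^cS}^{\mathsf T}\epsilon'$ in the row space of $A_{ZS}$. This vector is almost surely nonzero and is independent of $A_{ZS}$, whose row space is a uniformly distributed proper subspace. The event therefore has probability zero. There are only finitely many choices of $(S,Z,\epsilon,\epsilon')$.

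Next suppose that a solution of (3) has $u_J=0$. Then $r_J=0$, and $\hat x$ is the unique minimizer of the problem with the rows in $J$ deleted. That minimizer does not depend on $w_J$, so the equation $w_J=A_J(\hat x-x)$ has probability zero. Hence $\mathcal A=\{\hat x\ne x\}$ almost surely.

Finally, $\operatorname{tr}B_1$ counts the nonzero coefficients and $\operatorname{tr}B_2$ counts the zero residuals. Equation (9) follows from Proposition 2(i). ∎

## V. Fluctuation Analysis

This section proves Proposition 3. We first find the fluctuations of the decoupled system and then insert the weight. Proposition 1 is applied conditionally on $x$ and on $J=\operatorname{supp}w$. Inside scalar expectations, $B_1$ and $B_2$ denote single diagonal entries. By (20), $T$ and $s$ are smooth functions of $\theta$.

### A. Invertibility

Suppose that $\dot T$ annihilates $(\dot a,\dot b,\dot\mu,\dot\chi)$. Differentiating (4) in this direction gives
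$$\mu\dot e=B_1(\dot bz-\dot\mu e),\qquad \dot p=(1-B_1)(\dot bz-\dot\mu e),$$
$$\chi\dot u=B_2(\dot at-\dot\chi u),\qquad \dot r=(1-B_2)(\dot at-\dot\chi u).$$
The four linearized equations then yield
$$0\le\mathsf E\dot e\dot p+\alpha\mathsf E\dot u\dot r=-\mu(\mathsf E\dot e^2-\dot a^2)-\chi(\alpha\mathsf E\dot u^2-\dot b^2).$$
Since $\mathsf Ee\dot e=a\dot a$ and $\alpha\mathsf Eu\dot u=b\dot b$, both brackets are nonnegative by Cauchy–Schwarz. Equality must hold, so $\dot e=(\dot a/a)e$ and $\dot u=(\dot b/b)u$.

On $\{w\ne0\}$, the sum $w+at$ determines $u$ and $B_2$ but leaves $t$ random. Also, $B_2>0$ on an interval of values of this sum, because $\mathsf Etu>0$. The identity for $\dot u$ therefore forces $\dot a=0$, and so $\dot e=0$.

The third linearized equation now gives $\dot\chi/\chi=-\dot b/b$. The identity for $\dot u$ becomes $\dot b(1-B_2)u=0$. The function $\ell_0$ is not constant, so $(1-B_2)u\neq0$ with positive probability. Thus $\dot b=\dot\chi=0$, and the fourth equation gives $\dot\mu=0$. Hence $\dot T$ is invertible.

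### B. Fluctuations of the Decoupled System

Let $T_N$ be the empirical version of (10). Its zeros are the solutions of (5). It is continuous and converges in probability to $T$, uniformly near $\theta_*$. Brouwer's theorem, applied to $\theta\mapsto\theta-\dot T^{-1}T_N(\theta)$, gives a solution $\hat\theta\to\theta_*$ with probability tending to one. At this solution $\|u_J\|^2/N$ has a positive limit, so $\mathsf P(\tilde{\mathcal A})\to1$.

Each single-coordinate statistic used below is semialgebraic in $\theta$ and the underlying random variables. It has a polynomial envelope and is continuous in $\theta$ in $L^2$. These families are thus VC-subgraph classes, and are Donsker. Standard Z-estimation [20, Chapters 5 and 19] gives
$$\sqrt N(\hat\theta-\theta_*)=-\dot T^{-1}\sqrt N\,T_N(\theta_*)+o_{\mathsf P}(1).$$
It also shows that $\sqrt N(\hat\theta-\theta_*)$ and any finite collection of centered, normalized sums evaluated at $\hat\theta$ are jointly asymptotically Gaussian.

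Let $S_N$ denote the left side of (11). In the decoupled system it converges to the same Gaussian limit $S$ as the centered version of
$$\frac1{\sqrt N}\sum_i(\varphi_i-\eta_1e_i^2-\eta_3z_ie_i)-\frac1{\sqrt N}\sum_j(\eta_2u_j^2+\eta_4t_ju_j),\tag{23}$$
evaluated at $\theta_*$. So $\operatorname{Var}S$ is the sum of the first two terms of (12).

Next consider $d$. Applying $\mu\partial_\mu$ and $\chi\partial_\chi$ to the logarithms of the single-coordinate factors of (20) gives the scores
$$\psi_1=B_1-\mu ze/b,\qquad \psi_2=B_2-\chi tu/a.$$
By (5), $d=\sum_i\psi_{1,i}-\sum_j\psi_{2,j}$ at $\hat\theta$. Scores have mean zero for every $\theta$. We may therefore replace $\hat\theta$ by $\theta_*$, and $d/\sqrt N$ converges to a centered Gaussian variable $\Delta_0$.

The mean-zero property gives $\mathsf EB_1=\alpha\mathsf EB_2=\mu\chi$. The information identity, which here is the second-order Stein formula of [21], gives
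$$\operatorname{Var}\Delta_0=\frac{\mu^2a^2}{b^2}+\frac{\chi^2b^2}{a^2}+\mathsf EB_1^2+\alpha\mathsf EB_2^2 .$$
In probability, $V/N\to V_*$ and $\omega/\sqrt N\to\Omega$, where
$$V_*=\mathsf EB_1(1-B_1)+\alpha\mathsf EB_2(1-B_2),\qquad \Omega=\frac{\mu a}b+\frac{\chi b}a .$$
Let $\Delta$ be $\Delta_0$ plus an independent $\mathcal N(0,V_*)$ variable. The preceding identities show that
$$\operatorname{Var}\Delta=\Omega^2.\tag{24}$$

To compute the covariance with $S$, put $\mathcal L=\mu\partial_\mu-\chi\partial_\chi$. Covariance with a score is differentiation of an expectation. We must account for the explicit parameters in $ze=(p+\mu e)e/b$ and $tu=(r+\chi u-w)u/a$. The limiting covariance of $\sqrt NT_N(\theta_*)$ with $\Delta$ is then
$$\mathcal LT+\Omega\,(0,0,-a,b).$$
That of $N^{-1/2}\sum_i\varphi_i$ is $\mathcal Ls=\eta^{\mathsf T}\mathcal LT$. Consequently,
$$\operatorname{Cov}(S,\Delta)=\Omega(a\eta_3-b\eta_4),\qquad \mathsf P(S\in\cdot\mid\Delta=0)=\mathcal N(0,v).\tag{25}$$

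It now suffices to prove that, for every continuous $\Phi\ge0$ of compact support,
$$\liminf_{N\to\infty}\sqrt{2\pi}\,\mathsf E\big[\omega\pi_0\Phi(S_N);\tilde{\mathcal A}\big]\ \ge\ \mathsf E[\Phi(S)\mid\Delta=0].\tag{26}$$
Indeed, by (8) the measures on the left have mass at most one, while the measure on the right has mass one. So (26) implies both $\mathsf P(\mathcal A)\to1$ and (11). Since $\ell$ and $R$ are finite, every minimizer extends to a solution of (3), and uniqueness follows from Proposition 1.

### C. The Case with Curvature

If $\ell_0$ or $R_0$ has a strictly convex piece, then $V_*>0$. By Proposition 2(ii), jointly with $S_N$,
$$\sqrt{2\pi}\,\omega\pi_0\ \Longrightarrow\ \frac{\Omega}{\sqrt{V_*}}\exp\Big(-\frac{\Delta_0^2}{2V_*}\Big).$$
By (24), the limit is the conditional density of $\Delta$ at zero given $(S,\Delta_0)$, divided by its unconditional density at zero. Fatou's lemma gives (26).

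The weights have mean at most one, and their limit is positive with mean one. They are therefore uniformly integrable and bounded away from zero in probability. This proves mutual contiguity.

### D. The Polyhedral Case

Now $V_*=0$ and $\pi_0=\mathbb 1\{d=0\}$, so a local limit theorem is needed. The diagonal entries of $B$ belong to $\{0,1\}$ and depend only on $(x,\xi)$.

Put $\iota_j=\mathbb 1\{j\in J\}$. Let $U_N$ collect the sums of the following statistics, centered at $\theta_*$ and divided by $\sqrt N$:

- the function $\varphi$;
- all monomials of degree at most two in $(e_i,p_i)$, multiplied by $1$ or $B_{1,i}$;
- all monomials of degree at most two in $(u_j,r_j)$, multiplied by $1$, $B_{2,j}$, $\iota_j$ or $\iota_jB_{2,j}$.

Let $P_\theta$ be the product law of $(x,\iota,\xi)$ generated by (4) at fixed $\theta$. Write $\tau=\sqrt N(\chi-\chi_*)$.

**Lemma 3.** *In the decoupled system, $(x,\iota,\xi,\tau)$ has a density with respect to $P_{\theta_*}\otimes d\tau$. There is a continuous function $\varrho$ such that this density equals $\varrho(U_N,\tau)+o(1)$, uniformly on every window $\{\|U_N\|+|\tau|\le C\}$.*

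*Proof.* Integrating (21) over $w_J$ gives the density
$$\sqrt N\,b^2\ \frac{dP_\theta}{dP_{\theta_*}}\ \mathsf E_\theta\big[\delta(\Theta)G(1)\,\big|\,x,\iota,\xi\big],\tag{27}$$
with $\theta$ given by (22). On a window, $\sqrt N(\theta-\theta_*)$ is a linear function of $(U_N,\tau)$, up to $o(1)$. We treat the three factors in turn.

*Likelihood ratio.* Under $P_\theta$, a signal coordinate has conditional density $b^{-1}\phi((p+\mu e)/b)\mu^{B_1}$. A noise coordinate has conditional density $\chi^{B_2}$ times the $\mathcal N(0,a^2+\iota\sigma_w^2)$ density at $r+\chi u$. The log-likelihood ratio is thus a linear combination of the sums in $U_N$, with coefficients smooth in $\theta$. Since scores have mean zero, Taylor expansion shows that it converges uniformly to a quadratic polynomial in $(U_N,\tau)$.

*Delta function.* Put $\kappa=\sigma_w^2/(a^2+\sigma_w^2)$. Given $(x,\iota,\xi)$, the entries of $w_J$ are independent Gaussians with means $\kappa(r_j+\chi u_j)$ and variance $\kappa a^2$. Hence $\Theta$ is Gaussian, with variance $\kappa a^2\|u_J\|^2$ and mean
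$$m=\langle e,p\rangle+\langle u,r\rangle-\kappa\langle u_J,r_J+\chi u_J\rangle.$$
The variance divided by $N$ has a positive limit. The population value of $m/N$ at $\theta_*$ is zero by (10). So $m/\sqrt N$ converges uniformly to a linear function of $(U_N,\tau)$. It follows that $\sqrt N$ times the density of $\Theta$ at zero has a continuous uniform limit.

*Determinant.* By (17),
$$A_0=\frac{(w-r)e^{\mathsf T}}{Na^2}+\frac{up^{\mathsf T}}{Nb^2}-\frac{\langle e,p\rangle\,ue^{\mathsf T}}{N^2a^2b^2}.$$
Sylvester's determinant identity reduces $G(1)$ to a $4\times4$ determinant. It is a polynomial, with coefficients smooth in $\theta$, in the following quantities:

- $\langle e,p\rangle/N$;
- $\langle v,B_1v'\rangle/N$ for $v,v'\in\{e,p\}$;
- $\langle v,B_2v'\rangle/N$ for $v,v'\in\{u,w-r\}$.

Conditioning on $\Theta=0$ leaves $w_J$ Gaussian. It shifts the mean by a vector of norm $|m|/\|u_J\|=O(1)$ and lowers the covariance by a matrix of rank one. All the listed quantities therefore converge to constants in every $L^k$, uniformly on the window. The conditional mean of $G(1)$ converges to a constant as well. ∎

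Under $P_{\theta_*}$, the vector $U_N$ converges to a Gaussian law $\nu$. Up to $O(N^{-1/2})$, the variable $d/\sqrt N$ is a linear function of $U_N$. Denote that function by $\Delta$, and its density under $\nu$ by $\nu_\Delta$. We claim that, for bounded continuous $H$,
$$\sqrt N\,\mathsf E_{\theta_*}\big[H(U_N)\mathbb 1\{d=0\}\big]\to\nu_\Delta(0)\,\mathsf E_\nu[H\mid\Delta=0].\tag{28}$$

To see this, take $H(U)=\exp(i\langle k,U\rangle)$. Fourier inversion writes the left side as
$$\frac1{2\pi}\int_{|\beta|\le\pi\sqrt N}\mathsf E_{\theta_*}\exp\big(i\langle k,U_N\rangle+i\beta d/\sqrt N\big)\,d\beta.$$
The integrand converges pointwise by the CLT. Each $B_{2,j}$ is a nondegenerate Bernoulli variable. Apply the inequality
$$1-\cos(v+v')\ge\tfrac12(1-\cos v)-(1-\cos v')$$
to two independent copies of a noise coordinate. It bounds the squared modulus of that coordinate's characteristic function by $1-c\beta^2/N+C_k/N$. The integrand is thus at most $C_k'\exp(-c'\beta^2)$ in modulus. Dominated convergence and Lévy's continuity theorem prove (28).

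Now let $H(U,\tau)\geq0$ be continuous with compact support. Define the continuous function
$$I_H(\delta)=\nu_\Delta(\delta)\int\mathsf E_\nu\big[H(U,\tau)\varrho(U,\tau)\mid\Delta=\delta\big]\,d\tau.$$
Lemma 3 and (28) show that, in the decoupled system,
$$\sqrt N\,\mathsf E\big[H(U_N,\tau)\mathbb 1\{d=0\};\tilde{\mathcal A}\big]\to I_H(0).$$

Lemma 3 and the ordinary CLT also show that the limit law of $(U_N,\tau)$ in the decoupled system is $\varrho\,d\nu\,d\tau$. By Section V-B, this law is Gaussian, with $\operatorname{Var}\Delta=\Omega^2$. Taking conditional expectations under it, we obtain
$$I_H(\delta)=\Omega^{-1}\phi(\delta/\Omega)\,\mathsf E[H\mid\Delta=\delta]$$
for almost every $\delta$. Both sides are continuous, so the identity holds at $\delta=0$.

On the support of $H$, we have $\omega/\sqrt N\to\Omega$ uniformly. Therefore
$$\sqrt{2\pi}\,\mathsf E\big[\omega\pi_0H(U_N,\tau);\tilde{\mathcal A}\big]\to\mathsf E[H\mid\Delta=0].$$
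Take $H$ to be $\Phi(S_N)$ times a cutoff function, and let the cutoff increase to one. This proves (26).

### E. Positivity of the Variance

Let $\varphi=(\hat x-x)^2$. The vector $\eta'=\eta-(1,0,0,0)$ satisfies
$$\eta'^{\mathsf T}\dot T=(2a,0,0,0).\tag{29}$$
If $v=0$, then $S=\gamma\Delta$ for some constant $\gamma$.

This constant must be zero. When $V_*>0$, the reason is that $\Delta$ has a component independent of $S$. When $V_*=0$, the reason is that $\psi_2$ has a jump as a function of $t$, whereas $u^2$ and $tu$ are continuous.

By (23), both $\eta_2u^2+\eta_4tu$ and $\eta_1'e^2+\eta_3ze$ are then almost surely constant. Conditioning on $w+at$ on the event $\{w\neq0\}$ gives $\eta_4=0$. Since $u^2$ is not constant, $\eta_2=0$. The $\chi$ column of (29) now gives $\eta_3=0$. Since $e^2$ is not constant, $\eta'_1=0$. This contradicts (29), and completes the proof of Proposition 3. ∎
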